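# A Threshold in the Security of Combinatorial All-or-nothing Transforms with Slightly Biased Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial $(t,s,v)$ all-or-nothing transform (AONT) hides any $t$ inputs $\mathcal X$ from any $s-t$ outputs $\mathcal Y$ when the inputs are uniform. For independent inputs with total redundancy $D=s\ln v-\sum_iH(X_i)$, Gu, Akao, Esfahani, Miao and Sakurai bounded $H(\mathcal X|\mathcal Y)$ from both sides. If every symbol probability is within a factor $1\pm\varepsilon$ of $1/v$, their bounds place the loss $t\ln v-H(\mathcal X|\mathcal Y)$ between a number that is at most $t\varepsilon^2$ and $D$.

We determine the least possible loss asymptotically as $t\to\infty$ and $\varepsilon\to0$. Every AONT loses at least $(1-o(1))\,t\,\Phi(D/t)$ for an explicit function $\Phi$. If $v$ is a power of two that is large enough in terms of $s$, an AONT adapted to the input distribution attains this for all $\mathcal X$ and $\mathcal Y$ at once. There is a threshold at $D=t$ nats. Below it, every AONT asymptotically meets the known lower bound on $H(\mathcal X|\mathcal Y)$. Above it, the least loss grows only logarithmically in $D/t$, whereas linear AONTs still meet that bound as long as $D/t$ is bounded. For all $t$, $\varepsilon\le1/2$ and $D\ge t$, the least loss over the same alphabets is $\lfloor t/2\rfloor\ln(D/t)+O(t)$.

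## I. Introduction

An all-or-nothing transform is a public bijection on blocks of data that keeps individual input blocks hidden as long as some output blocks are missing. Rivest [12] introduced the notion in a computational setting. Stinson [13] gave an unconditional version, which D'Arco, Esfahani and Stinson [5] extended to $t$ missing blocks. Throughout, $1\le t<s$ and entropies are in nats.

### A. Combinatorial AONT

An array over an alphabet $\Gamma$ of size $v$ is *unbiased* on a set of columns if all tuples of symbols occur equally often in those columns.

**Definition 1.** A *combinatorial $(t,s,v)$-AONT* is an array over $\Gamma$ with $v^s$ rows and columns $X_1,\dots,X_s,Y_1,\dots,Y_s$ that is unbiased on

1. the $s$ inputs $X_1,\dots,X_s$;
2. the $s$ outputs $Y_1,\dots,Y_s$;
3. $\mathcal X\cup\mathcal Y$, for every set $\mathcal X$ of $t$ inputs and every set $\mathcal Y$ of $s-t$ outputs.

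It is *linear* if $\Gamma$ is a field and the outputs are linear functions of the inputs.

Linear AONTs exist for every prime power $v\ge2s$ [5].

Let the inputs be independent, with joint distribution $P=P_1\times\dots\times P_s$. Define the *redundancy* and the *loss* by
$$D=s\ln v-\sum_{i=1}^sH(X_i),\qquad \Delta(\mathcal Y)=t\ln v-H(\mathcal X|\mathcal Y).$$
Esfahani and Stinson [7] observed that the security of an AONT depends on $P$. The best quantitative bounds that we know of are those of Gu et al.

**Theorem 2 ([8]).** For a combinatorial $(t,s,v)$-AONT with independent inputs, $\Delta(\mathcal Y)$ does not depend on $\mathcal X$, and
$$\max_{|I|=t}\sum_{i\in I}\big(\ln v-H(X_i)\big)\le\Delta(\mathcal Y)\le\min\{D,\ t\ln v\}.$$

The two sides agree when at most $t$ inputs are non-uniform. We study the opposite situation, in which the redundancy is spread over many inputs. We say that the inputs have *bias at most $\varepsilon$* if they are independent and $|vP_i(u)-1|\le\varepsilon$ for all $i$ and all $u\in\Gamma$.

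In that case $\ln v-H(X_i)\le\varepsilon^2$. So the left side in Theorem 2 is at most $t\varepsilon^2$, although $D$ can grow linearly with $s$. Also, $\Delta(\mathcal Y)$ is within $t\varepsilon^2$ of the leakage $I(\mathcal X;\mathcal Y)$. Let
$$\Delta^*=\min_A\max_{\mathcal Y}\Delta(\mathcal Y),$$
where $A$ ranges over all combinatorial $(t,s,v)$-AONTs.

**Problem 3.** Where does $\Delta^*$ lie between the bounds of Theorem 2, and do linear AONTs attain it?

The security of linear AONTs was suggested for further study in [8].

### B. Results and related work

Define
$$\Phi(\rho)=\begin{cases}\rho,&0\le\rho\le1,\\[2pt] \rho-\sqrt{\rho(\rho-1)}+\ln\big(\sqrt\rho+\sqrt{\rho-1}\big),&\rho\ge1.\end{cases}$$
Let the inputs have bias at most $\varepsilon\le1/2$, and let $v=2^k$ with $k\ge k_0(s)$. We prove that
$$\Delta^*=(1+o(1))\,t\,\Phi(D/t)\quad\text{as }t\to\infty,\ \varepsilon\to0,$$
and that
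$$\Delta^*=\lfloor t/2\rfloor\ln(D/t)+O(t)\quad\text{whenever }D\ge t.$$
The lower bounds hold for every AONT over every alphabet and for every $\mathcal Y$ (Theorem 4). Only the constructions need a large alphabet (Theorem 11), and they depend on $P$. In the same limit, with $D/t$ bounded, every linear AONT has loss $D-o(1)$ (Theorem 7). So if $D/t$ tends to a finite limit above $1$, optimal AONTs over these alphabets are nonlinear.

Several ingredients come from earlier work.

- Benjamini, Gurel-Gurevich and Peled [1] bound probabilities under $t$-wise uniform distributions by orthogonal polynomials. They also give an example separating linear from general distributions.
- Bun and Steinke [3] and Derksen, Ivanov, Lee and Viola [6] show that the tail bounds for such distributions are tight up to factors exponential in $t$, in certain ranges. We need precision $e^{o(t)}$, and we need partitions of $\Gamma^s$ that are compatible for all $\mathcal Y$.
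- For $t=1$, the private channels of Section III are those of Rassouli, Rosas and Gündüz [11]. We construct them by a variant of the duality between resilience and $L^1$ approximation [4].
- Lemma 10 adapts the block-spreading method of Wilson [14] and Blanchard [2].
- The conformal-mapping argument in Section IV adapts the weighted polynomial inequalities of Mhaskar and Saff [10]. Interpolation in a noise parameter is a familiar device in decoupling, cf. [9].

Section II proves the lower bounds on the loss. Section III reduces the construction of AONTs to that of private channels. Section IV constructs these channels, and Section V lists what remains open.

## II. AONT with biased inputs

The letter $C$ denotes absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute. In theorem statements, $o(1)$ tends to zero as $t\to\infty$ and $\varepsilon\to0$, at any relative speed and uniformly in all other data. To prove such a statement, it suffices to treat a sequence of instances along which $D/t$ has a limit $\rho\in[0,\infty]$.

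### A. General bounds for combinatorial AONT

**Theorem 4.** Consider any combinatorial $(t,s,v)$-AONT whose inputs have bias at most $\varepsilon\le1/2$, and any set $\mathcal Y$ of $s-t$ outputs.

1. If $0<\eta<1$, $\varepsilon\le\eta/4$ and $D\le(1-\eta)t$, then $\Delta(\mathcal Y)\ge D-16t\,e^{-\eta^2t/32}$.
2. If $D\ge t$, then $\Delta(\mathcal Y)\ge\lfloor t/2\rfloor\ln(D/t)-Ct$.
3. $\Delta(\mathcal Y)\ge(1-o(1))\,t\,\Phi(D/t)$.

We write $\mathbb E$ and $\|\cdot\|_r$ for expectations and norms under a *uniform* input $x\in\Gamma^s$, and $\mathbb E_P$ for expectations under $P$. Put
$$p_i=vP_i=1+g_i,\qquad p(x)=\prod_ip_i(x_i),\qquad \sigma_i^2=\mathbb Eg_i^2,\qquad\Lambda=\sum_i\sigma_i^2.$$
Then $D=\mathbb E[p\ln p]=\sum_i\mathbb E[p_i\ln p_i]$. Taylor's formula gives
$$2(1-\varepsilon)D\le\Lambda\le2(1+\varepsilon)D,\qquad\text{so that}\qquad D\le\Lambda\le3D.\tag{1}$$

For $\theta\ge0$ we have
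$$\Phi(\cosh^2\theta)=\theta+\tfrac12(1+e^{-2\theta})=\cosh^2\theta-(\sinh\theta\cosh\theta-\theta).\tag{2}$$
For $\rho\ge1$ this gives $\Phi(\rho)\ge\frac12\ln\rho$ and $\Phi'(\rho)=1-\sqrt{1-1/\rho}$. Thus $\Phi$ is increasing and concave, and $t\,\Phi(D/t)$ is nondecreasing in both $t$ and $D$.

Let $\mathcal P_t$ be the span of the real functions on $\Gamma^s$ that depend on at most $t$ coordinates. The proof of Theorem 4 uses two lemmas. Item 2 of the first restates an identity of [8].

**Lemma 5.** In the setting of Theorem 4, let $q=\mathbb E[p\,|\,\mathcal Y]$.

1. $\mathbb E[f\,|\,\mathcal Y]=\mathbb Ef$ for all $f\in\mathcal P_t$.
2. $\Delta(\mathcal Y)=D-\mathbb E[q\ln q]\ge D-\|q-1\|_2^2$.
3. If $f\in\mathcal P_t$ is positive and $\mathbb Ef\le1$, then $\Delta(\mathcal Y)\ge\mathbb E_P\ln f$.

*Proof.* Each fibre $\{x:\mathcal Y=y\}$ has $v^t$ points and projects bijectively onto any $t$ coordinates. This gives item 1, and also
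$$H(\mathcal X|\mathcal Y)=H(X_1,\dots,X_s|\mathcal Y)=s\ln v-D-H(\mathcal Y).$$
A fibre has probability $qv^{t-s}$ under $P$, so $H(\mathcal Y)=(s-t)\ln v-\mathbb E[q\ln q]$. Together with $\ln q\le q-1$, this gives item 2. Finally, $v^{-t}f$ sums to at most $1$ on each fibre. Gibbs' inequality gives $H(X_1,\dots,X_s|\mathcal Y)\le-\mathbb E_P\ln(v^{-t}f)$, which is item 3. ∎

**Lemma 6.** In the setting of Theorem 4, let $n$ be an integer with $1\le n\le t/2$, and let $2\sqrt n\le z_0<\sqrt\Lambda$. Then
$$\Delta(\mathcal Y)\ge\Big(1-\frac2{(\sqrt\Lambda-z_0)^2}\Big)\,2n\,\Phi\Big(\frac{z_0^2}{4n}\Big)-4\varepsilon n-\ln(2e^2n).$$

*Proof.* Let $Z=\Lambda^{-1/2}\sum_ig_i(x_i)$. Define the Hermite polynomials by $e^{z\zeta-\zeta^2/2}=\sum_n\mathrm{He}_n(z)\zeta^n/n!$.

We first bound $\mathbb E\,\mathrm{He}_n(Z)^2$. Since $e^y\le1+y+\frac12y^2e^{|y|}$, we have $\mathbb Ee^{uZ}\le\exp(e^\varepsilon u^2/2)$ for real $|u|\le\sqrt\Lambda$. Cauchy's formula on $|\zeta|=\sqrt n$ and the Cauchy–Schwarz inequality give
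$$\mathbb E\,\mathrm{He}_n(Z)^2\le\frac{n!^2}{n^n}\max_\varphi\mathbb E\,e^{2\sqrt nZ\cos\varphi-n\cos2\varphi}\le\frac{n!^2}{n^n}e^{n+4\varepsilon n}\le N,$$
where $N=e^2n(n/e)^ne^{4\varepsilon n}$. Here we used $e^\varepsilon\le1+2\varepsilon$ and $n!\le e\sqrt n(n/e)^n$.

Next let $z\ge2\sqrt n$. On $[0,n]$ the function $u(y)=\frac12(z+\sqrt{z^2-4y})$ is decreasing and satisfies $y=u(z-u)$. The recurrence $\mathrm{He}_{j+1}=z\,\mathrm{He}_j-j\,\mathrm{He}_{j-1}$ shows by induction that $\mathrm{He}_{j+1}(z)/\mathrm{He}_j(z)\ge u(j)$ for $0\le j<n$. Hence
$$\ln\mathrm{He}_n(z)\ge\int_0^n\ln u(y)\,dy=n\ln u(n)+\tfrac12\big(z-u(n)\big)^2.$$
If $z=2\sqrt n\cosh\theta$, then $u(n)=\sqrt ne^\theta$ and $z-u(n)=\sqrt ne^{-\theta}$. By (2),
$$\mathrm{He}_n(z)^2\ge(n/e)^n\exp\big(2n\,\Phi(z^2/4n)\big).$$

Apply Lemma 5(3) to $f=\frac12+\mathrm{He}_n(Z)^2/(2N)$. Pointwise,
$$\ln f\ge\mathbf 1_{\{Z\ge z_0\}}\,2n\,\Phi(z_0^2/4n)-4\varepsilon n-\ln(2e^2n).$$
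Under $P$, the variable $Z$ has mean $\sqrt\Lambda$ and variance at most $3/2$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 4.*

(1) Write $\sqrt{p_i}=c_i+r_i$ with $c_i=\mathbb E\sqrt{p_i}$, and let $b_i=\mathbb Er_i^2=1-c_i^2$. Then
$$b_i\le\mathbb E(\sqrt{p_i}-1)^2\le\frac{\sigma_i^2}{4(1-\varepsilon)},\qquad\text{so}\qquad\sum_ib_i\le\frac{1+\varepsilon}{1-\varepsilon}\cdot\frac D2\le\Big(1-\frac\eta2\Big)\frac t2.$$
The terms of $\sqrt p=\sum_I\prod_{i\in I}r_i\prod_{i\notin I}c_i$ are orthogonal. Let $f$ be the sum of those with $|I|\le t/2$, and let $\delta=\|\sqrt p-f\|_2^2$. Then $\delta$ is the probability that a sum of independent Bernoulli variables with means $b_i$ exceeds $t/2$.

For such a sum with mean $\mu\le a$, the Chernoff bound on the tail at $a$ is at most $e^{-(a-\mu)^2/(2a)}$. Thus $\delta\le e^{-\eta^2t/16}$.

We have $f^2\in\mathcal P_t$, $\mathbb Ef^2=1-\delta$ and $\|p-f^2\|_1\le2\sqrt\delta$. Lemma 5(1) therefore gives $\|q-1\|_1\le3\sqrt\delta$. Considering $q\le e^{4t}$ and $q>e^{4t}$ separately, we get
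$$q\ln q-q+1\le4t|q-1|+4te^{-4t}q^2.$$
Since $\mathbb Eq^2\le\mathbb Ep^2\le e^\Lambda\le e^{3t}$, it follows that $\mathbb E[q\ln q]\le12t\sqrt\delta+4te^{-t}$. Now apply Lemma 5(2).

(2) If $t=1$ or $D<8t$, the claim follows from $\Delta(\mathcal Y)\ge0$. Otherwise apply Lemma 6 with $n=\lfloor t/2\rfloor$ and $z_0=\sqrt\Lambda/2$. Its main term is at least
$$(1-8/D)\,n\ln\frac D{8t}\ge n\ln\frac D{8t}-1,$$
and its other terms are $O(t)$.

(3) Passing to a subsequence, we may assume that one of three cases holds.

If $D\le1$, expand $p=\sum_I\prod_{i\in I}g_i$. The terms are orthogonal, and those with $1\le|I|\le t$ do not contribute to $q$. So
$$\|q-1\|_2^2\le\sum_{d>t}\frac{\Lambda^d}{d!}\le D\sum_{d>t}\frac{3^d}{d!}=o(D),$$
and Lemma 5(2) applies.

If $D>1$ and $\rho<1$, the claim follows from item 1.

If $\rho\ge1$, fix a small $\eta>0$, and take $n=\lfloor(1-2\eta)t/2\rfloor$ and $z_0^2=2(1-\eta)D$. Eventually $z_0\ge2\sqrt n$, and $\sqrt\Lambda-z_0\to\infty$ by (1). By monotonicity, eventually
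$$2n\,\Phi(z_0^2/4n)\ge(1-3\eta)\,t\,\Phi(D/t).$$
The error terms in Lemma 6 are $o(t)$, and $\Phi(D/t)\ge1-o(1)$. Let $\eta\to0$. ∎

### B. Linear AONT

For linear transforms, the loss remains close to $D$ beyond the threshold.

**Theorem 7.** For a linear $(t,s,v)$-AONT whose inputs have bias at most $\varepsilon\le1/2$, every set $\mathcal Y$ of $s-t$ outputs satisfies
$$\Delta(\mathcal Y)\ge D-\varepsilon^{2\lfloor t/2\rfloor}e^{3D}.$$

*Proof.* The fibres of $\mathcal Y$ are the cosets of a subspace. Let $\mathcal G$ be the group of additive characters $\chi=(\chi_1,\dots,\chi_s)$ that are trivial on this subspace. Then
$$\|q-1\|_2^2=\sum_{1\ne\chi\in\mathcal G}|\hat p(\chi)|^2,\qquad\hat p(\chi)=\prod_i\hat p_i(\chi_i).$$
By Lemma 5(1), every $\chi\ne1$ in $\mathcal G$ has more than $t$ nontrivial components. Obtain $\chi'$ by making the first $n=\lfloor t/2\rfloor$ of them trivial.

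Two characters with the same image differ in at most $2n\le t$ places, so $\chi\mapsto\chi'$ is injective. Moreover $|\hat p(\chi)|\le\varepsilon^n|\hat p(\chi')|$, because $|\hat p_i(\chi_i)|\le\varepsilon$ for $\chi_i\ne1$. Parseval's identity gives
$$\|q-1\|_2^2\le\varepsilon^{2n}\,\mathbb Ep^2\le\varepsilon^{2n}e^{3D},$$
and Lemma 5(2) applies. ∎

## III. AONT from private channels

This section shows that over large alphabets, the design constraints can be replaced by a single independence condition.

Let $K$ be a random variable generated from the input $x$ and independent randomness. Write $\mathrm{KL}(K)$ for the relative entropy of its law under $x\sim P$ with respect to its law under uniform $x$. Thus $\mathrm{KL}(K)=\mathbb E[r\ln r]$ with $r=\mathbb E[p\,|\,K]$, and $\Delta(\mathcal Y)=D-\mathrm{KL}(\mathcal Y)$. We use the Donsker–Varadhan inequality
$$\mathrm{KL}(K)\ge\mathbb E_Ph(K)-\ln\mathbb Ee^{h(K)}.\tag{3}$$

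**Definition 8.** Such a variable $K$ is a *$t$-private channel* if it has finite range and, for uniform $x$, is independent of every set of $t$ coordinates of $x$. Let $\kappa=\kappa(P)$ be the supremum of $\mathrm{KL}(K)$ over all $t$-private channels.

**Theorem 9.** There is a function $k_0(s)$ such that, if $v=2^k$ with $k\ge k_0(s)$ and the inputs have bias at most $\varepsilon\le1/2$, then
$$D-\kappa\le\Delta^*\le D-\kappa+2t\varepsilon^2+3.$$

Let $\mathcal F$ be the family of column sets listed in Definition 1, and let $d=|\mathcal F|$. Each of these sets has $s$ elements. The following lemma turns an array with too many rows into an AONT.

**Lemma 10.** Let $\lambda>d$ be a prime power. Let $A$ be an array over $[m]$ with $\lambda m^s$ rows and $2s$ columns, unbiased on every set in $\mathcal F$. Then there is a combinatorial $(t,s,m\lambda^d)$-AONT over $[m]\times\mathbb F_\lambda^d$ whose first components form $A$, with every row repeated equally often.

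*Proof.* Let $V=\mathbb F_\lambda^d$, with unit vectors $e_T$ indexed by $T\in\mathcal F$. Give $V^{2s}$ the standard bilinear form. Let $V_T$ be the subspace of vectors supported on $T$, and let $h_T\in V_T$ have the entry $e_T$ at each position of $T$.

The $h_T$ are linearly independent. No member of $\mathcal F$ contains another, so their span $\mathcal H$ satisfies
$$\mathcal H\cap V_T=\mathbb F_\lambda h_T\qquad(T\in\mathcal F).\tag{4}$$
As long as $\dim\mathcal H\le sd$, the $d$ subspaces $\mathcal H+V_T$ are proper. Since $d<\lambda$, some vector lies outside all of them, and adjoining it to $\mathcal H$ preserves (4). We enlarge $\mathcal H$ in this way to dimension $sd+1$.

The code $\mathcal C=\mathcal H^\perp$ has dimension $sd-1$. By (4), its projection to the positions in $T$ is the hyperplane orthogonal to $h_T$. That hyperplane also has dimension $sd-1$, so the projection is injective.

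For each $T$, every tuple in $[m]^T$ occurs in $\lambda$ rows of $A$. Label these rows $r$ bijectively by elements $\ell_T(r)\in\mathbb F_\lambda$. For each row $r$, choose $z_r\in V^{2s}$ with $\langle h_T,z_r\rangle=\ell_T(r)$ for all $T$.

The new array has the rows $(r,z_r+c)$, for rows $r$ of $A$ and $c\in\mathcal C$. Prescribe first components $\mathbf a$ and second components $\mathbf u$ on $T$. Then $\mathbf a$ and $\langle h_T,\mathbf u\rangle$ single out one row $r$, and exactly one $c\in\mathcal C$ agrees with $\mathbf u-z_r$ on $T$. So every tuple occurs exactly once on $T$. ∎

*Proof of Theorem 9.* The lower bound holds because $\mathcal Y$ is itself a $t$-private channel. Put
$$\omega(P)=D-\Delta^*=\max_A\min_{\mathcal Y}\mathrm{KL}(\mathcal Y).$$
Since $\kappa\le D\le s\varepsilon^2$, it suffices to prove
$$\omega(P)\ge(1-2t/s)\,\kappa(P)-3.\tag{5}$$
AONTs exist for $2^k\ge2s$, and then $\omega\ge0$. So we may assume $s>2t$.

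*Step 1: spreading a channel over $s$ outputs.* Fix a power of two $m$, a distribution $\bar P$ on $[m]^s$ of bias at most $1/2$, and a $t$-private channel $K$ with input $\mathbf a\in[m]^s$.

Discard the values of $K$ that have probability zero, and order the others by nonincreasing likelihood ratio. Partition $[0,1]$ into consecutive intervals $I_j$ whose lengths are their probabilities under a uniform input. Given $K=j$, choose $\xi$ uniformly from
$$\{\xi\in[0,1]^s:\|\xi\|_\infty^s\in I_j\}.$$
For uniform $\mathbf a$, the point $\xi$ is uniform and independent of any $t$ coordinates of $\mathbf a$. Under $\bar P$, its density $r(\xi)$ is a nonincreasing step function of $\|\xi\|_\infty$, and $\mathrm{KL}(\xi)=\mathrm{KL}(K)$.

Let $|J|=s-t$. Integrating the other $t$ coordinates over $[0,\|\xi\|_\infty]$ shows that the marginal density satisfies $r_J(\xi_J)\ge\|\xi\|_\infty^t\,r(\xi)$. Also $\mathbb E\|\xi\|_\infty^{-s/2}=2$, so (3) gives
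$$\frac s2\,\mathbb E_{\bar P}\ln\frac1{\|\xi\|_\infty}\le\mathrm{KL}(K)+\ln2.$$
Together these imply
$$\mathrm{KL}(\xi_J)\ge(1-2t/s)\,\mathrm{KL}(K)-\ln2.\tag{6}$$

*Step 2: passing to an array.* Let $m'\ge m$ be a power of two, and let $\mathbf b\in[m']^s$ record the cell of $\xi$ in the grid of mesh $1/m'$. By bounded martingale convergence, $\mathrm{KL}(\mathbf b_J)\to\mathrm{KL}(\xi_J)$ as $m'\to\infty$.

Append an independent uniform symbol from $[m'/m]$ to each coordinate of $\mathbf a$, obtaining $\mathbf a'\in[m']^s$. For uniform $\mathbf a$, the law $\mu$ of $(\mathbf a',\mathbf b)$ has uniform marginals on all sets in $\mathcal F$.

The laws with this property form a polytope, on which each $\mathrm{KL}(\mathbf b_J)$ is a continuous function of $\mu$. Laws with dyadic rational probabilities are dense in it. Indeed, the uniform law is a dyadic point of its relative interior, and its direction space has an integer basis. So $\mu$ can be approximated arbitrarily well by the row distribution of an array as in Lemma 10, with $\lambda$ a power of two.

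Apply Lemma 10 to this array. The outputs indexed by $J$ determine $\mathbf b_J$, so their value of $\mathrm{KL}$ is at least that of $\mathbf b_J$. Direct products with linear AONTs give every sufficiently large alphabet size $2^k$.

Let $\bar P^{(k)}$ be obtained from $\bar P$ by appending an independent uniform symbol from $[2^k/m]$ to each input. Taking the supremum over $K$ in (6), we have proved
$$\liminf_{k\to\infty}\omega(\bar P^{(k)})\ge(1-2t/s)\,\kappa(\bar P)-\ln2.\tag{7}$$
Note that $\kappa(\bar P^{(k)})=\kappa(\bar P)$, since a channel can ignore the appended symbols or generate them itself.

*Step 3: uniformity in $P$.* For bias at most $1/2$, the density $p$ and its conditional expectations lie in $[2^{-s},2^s]$. On this interval $y\ln y$ is $(s+1)$-Lipschitz. Conditional expectation contracts $L^1$, so $\omega$ and $\kappa$ are $(s+1)$-Lipschitz functions of $p$ in $L^1$.

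Fix a power of two $m\ge8s(s+1)$. Choose a finite $1/m$-net, in $L^1$, of the densities on $[m]$ with values in $[1/2,3/2]$.

Given $P$, sort the symbols of each input by probability and cut them into $m$ equal blocks. Averaging $p_i$ over the blocks changes it by at most $1/m$ in $L^1$. So after relabelling symbols, $p$ is within $2s/m$ of the density of some $\bar P^{(k)}$ whose factors belong to the net. This changes each of $\omega$ and $\kappa$ by at most $1/4$.

For given $s$ there are finitely many such pairs $(\bar P,t)$. Hence (7) implies (5) for all $k\ge k_0(s)$. ∎

## IV. Optimal AONT with biased inputs

We now match items 2 and 3 of Theorem 4.

**Theorem 11.** Let $v=2^k$ with $k\ge k_0(s)$, and let the inputs have bias at most $\varepsilon\le1/2$.

1. If $D\ge t$, then $\Delta^*\le\lfloor t/2\rfloor\ln(D/t)+Ct$.
2. $\Delta^*\le(1+o(1))\,t\,\Phi(D/t)$.

Some restriction on the bias is necessary. If only $t$ inputs are non-uniform, Theorem 2 gives $\Delta^*=D$, and $D/t$ can then be as large as $\ln v$.

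### A. Two general lemmas

The first lemma produces private channels from inequalities for $\mathcal P_t$. We write $f^+$ and $f^-$ for the positive and negative parts of $f$.

**Lemma 12.** Let $\psi_j\ge0$ be finitely many functions on $\Gamma^s$ with $\sum_j\psi_j\le1$. Suppose that $\beta_j,\delta_j>0$ satisfy
$$\mathbb E[f\psi_j]\le\beta_j\,\mathbb Ef^++\delta_j\,\mathbb Ef^-\qquad\text{for all }f\in\mathcal P_t.$$
Let $\Sigma=\sum_j(\beta_j+\delta_j)$. Then for any numbers $h_j\ge0$,
$$\kappa\ge\frac1{1+\Sigma}\sum_jh_j\,\mathbb E_P\psi_j-\ln\Big(1+\sum_j\beta_je^{h_j}\Big).$$

*Proof.* The right side of the hypothesis is sublinear in $f$. By the Hahn–Banach theorem, the left side extends from $\mathcal P_t$ to a functional $f\mapsto\mathbb E[fu_j]$ that obeys the same bound for all real $f$. Testing with point indicators and their negatives gives $-\delta_j\le u_j\le\beta_j$. Define
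$$W_j=\frac{\psi_j-u_j+\beta_j}{1+\Sigma}.$$
Then $W_j\ge\psi_j/(1+\Sigma)$ and $\sum_jW_j\le1$. Also $\mathbb E[fW_j]=\beta_j\,\mathbb Ef/(1+\Sigma)$ for $f\in\mathcal P_t$.

Let $K=j$ with probability $W_j(x)$, and let $K=*$ with the remaining probability. This channel is $t$-private. Apply (3) with $h(j)=h_j$ and $h(*)=0$. ∎

The second lemma bounds $f$ under other product densities, with constants that depend on neither $s$ nor $v$. Let $\phi=(\phi_1,\dots,\phi_s)$ be a tuple of complex functions of mean zero on $\Gamma$, and put $\pi_\phi(x)=\prod_i(1+\phi_i(x_i))$. We say that $\phi$ has *size at most $a$* if
$$\max_i\|\phi_i\|_\infty\le a\qquad\text{and}\qquad\sum_i\|\phi_i\|_2^2\le a^2t.$$

**Lemma 13.** There is an absolute constant $C_0\ge1$ with the following property. If $f\in\mathcal P_t$, $a\ge1$, and $\phi$ has size at most $a$, then
$$|\mathbb E[f\pi_\phi]|\le(C_0a)^t\|f\|_1.$$
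If the $\phi_i$ are real and at least $-1$, the same bound holds for $\mathbb E[|f|\pi_\phi]$.

*Proof.* Let $h$ be a polynomial of degree at most $d\ge1$, and let $|z|\ge1$. Lagrange interpolation gives
$$|h(z)|\le\sum_{j=0}^dc_j|h(j/d)|,\qquad c_j=\frac{(2d|z|)^d}{j!\,(d-j)!},\qquad\sum_jc_j\le(4e|z|)^d.\tag{8}$$

For a product distribution $Q$, let $T_\tau f(x)$ be the mean of $f(x')$, where each coordinate of $x$ is independently kept with probability $\tau$ and otherwise resampled from $Q$. This operator preserves nonnegativity and is self-adjoint in $L^2(Q)$. For $f\in\mathcal P_t$, the value $T_\tau f(x)$ is a polynomial in $\tau$ of degree at most $t$, and $T_1f=f$. Apply (8) to $h(z)=T_{z/b}f(x)$ at $z=b\ge1$. For every $\psi\ge0$ we obtain
$$\mathbb E_Q[|f|\psi]\le(4eb)^t\max_{0\le\tau\le1/b}\mathbb E_Q[|f|\,T_\tau\psi].\tag{9}$$

Let $M$ be the maximum of $\mathbb E[|f|\pi_\phi]$ over real $\phi$ of size at most $1$. For uniform $Q$ we have $T_\tau\pi_\phi=\pi_{\tau\phi}$. So (9) gives
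$$\mathbb E[|f|\pi_\phi]\le(4ea)^tM\quad\text{for real }\phi\ge-1\text{ of size at most }a.\tag{10}$$

For real $\phi$ with $|\phi_i|\le1$, put $m_i=\mathbb E\phi_i^2$ and $\phi_i'=(2\phi_i+\phi_i^2-m_i)/(1+m_i)$. Then
$$\pi_\phi^2=\pi_{\phi'}\prod_i(1+m_i),\qquad-1\le\phi_i'\le3,\qquad\|\phi_i'\|_2\le3\|\phi_i\|_2.\tag{11}$$
Take $\phi$ attaining $M$. By Cauchy–Schwarz, (11) and (10),
$$M^2\le\|f\|_1\,\mathbb E[|f|\pi_\phi^2]\le\|f\|_1\,e^t(12e)^tM.$$
Thus $M\le(12e^2)^t\|f\|_1$, and (10) proves the second assertion.

For the first assertion, note that $\mathbb E[f\pi_\phi]$ is a polynomial of degree at most $t$ in $\phi$, because the $\phi_i$ have mean zero. For real $\phi$, applying (8) to $z\mapsto\mathbb E[f\pi_{z\phi/a}]$ gives the bound $(4ea)^tM$. For complex $\phi$, apply (8) to $z\mapsto\mathbb E[f\pi_{\operatorname{Re}\phi+z\operatorname{Im}\phi}]$ at $z=\mathrm i$. This gives the bound $(4e)^t(8ea)^tM$. ∎

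### B. Proof of Theorem 11

*Proof of item 1.* Let $n=\lfloor t/2\rfloor$ and $a=\sqrt{\Lambda/t}\ge1$. Then $g=(g_1,\dots,g_s)$ has size at most $a$. Since $\Delta^*\le D$, we may assume that $D/t$ exceeds a large absolute constant. By (1), each of the finitely many expressions $(Ca)^t$ below is then at most $e^{D/20}$.

We first show that
$$\mathbb E_P|f|\le C^ta^{2n}\|f\|_1+e^{D/5}\,\mathbb Ef^-\qquad(f\in\mathcal P_t).\tag{12}$$
Normalize $\|f\|_1=1$. Lemma 13 gives $\mathbb E_P|f|\le e^{D/20}$, which proves (12) if $\mathbb Ef^-\ge e^{-D/10}$. Otherwise, for real $|\tau|\le1/10$, Cauchy–Schwarz, (11) and Lemma 13 give
$$\big(\mathbb E[f^-\pi_{\tau g}]\big)^2\le\mathbb Ef^-\cdot\mathbb E[|f|\pi_{\tau g}^2]\le e^{-D/10}e^{\Lambda/100}(3C_0a)^t\le1.$$
Consequently
$$\mathbb E[|f|\pi_{\tau g}]\le h(\tau)+4,\qquad\text{where }h(\tau)=\mathbb E[f(\pi_{\tau g}+\pi_{-\tau g})].$$
The polynomial $h$ is even, so its degree is at most $2n$. By Lemma 13, $|h|\le2C_0^t$ on $[0,1/a]$. By (8), or trivially if $n=0$, we get $|h|\le2C_0^t(4ea)^{2n}$ on $[0,1]$. Now (9), with uniform $Q$, $\psi=p$ and $b=10$, proves (12).

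Next we localize (12). Let $L=\ln p$, and let $\psi_j$ be the indicator of $\{j\le L<j+1\}$. Since $1/2\le p_i\le3/2$, the variance of $\ln p_i$ under $P_i$ is within absolute constant factors of $\sigma_i^2$. In particular, $L$ has mean $D$ and variance $O(D)$ under $P$.

Take $Q=P$ and $\tau\le1/2$. For every fixed $x$, the variable $L(x')$ is a sum of independent terms bounded by $1$, with total variance at least $D/C$. The Berry–Esseen theorem therefore gives $T_\tau\psi_j\le C/\sqrt D$. By (9) with $b=2$, and then (12),
$$\mathbb E[f\psi_j]\le e^{-j}\,\mathbb E_P[|f|\psi_j]\le\frac{C^te^{-j}}{\sqrt D}\,\mathbb E_P|f|\le\frac{Be^{-j}}{\sqrt D}\,\mathbb Ef^++e^{D/3-j}\,\mathbb Ef^-,$$
where $B=C^ta^{2n}$ and $1\le B\le e^{D/20}$.

Apply Lemma 12 to the nonzero $\psi_j$ with integer $j\ge D/2$, taking
$$\beta_j=\frac{Be^{-j}}{\sqrt D},\qquad\delta_j=e^{D/3-j},\qquad h_j=j-\ln B-\frac{|j-D|}{\sqrt D}.$$
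In this range $h_j\ge0$, $\Sigma=O(e^{-D/6})$ and $\sum_j\beta_je^{h_j}=O(1)$.

Define $h_j$ by the same formula for all integers $j$. Then $\mathbb E_Ph_{\lfloor L\rfloor}\ge D-\ln B-O(1)$. On the event $\lfloor L\rfloor<D/2$ we have $h_{\lfloor L\rfloor}\le D/2$, and this event has probability $O(1/D)$ by Chebyshev's inequality. Omitting it therefore costs $O(1)$, and so does the factor $1/(1+\Sigma)$. Hence
$$\kappa\ge D-\ln B-O(1)\ge D-n\ln(D/t)-O(t).$$
Theorem 9 completes the proof. ∎

*Proof of item 2.* Let $D/t\to\rho$. If $\rho\le1$, use $\Delta^*\le D$ and $t\,\Phi(D/t)\ge\min\{D,t\}$. If $\rho=\infty$, use item 1 and $\Phi(y)\ge\frac12\ln y$. It remains to treat $\rho=\cosh^2\theta$ with $0<\theta<\infty$.

By (1), $\Lambda/(2t)\to\rho$. Put
$$\tilde g_i=\sqrt{2t/\Lambda}\;g_i,\qquad S=\sum_i\tilde g_i(x_i).$$
Then $\sum_i\mathbb E\tilde g_i^2=2t$, and eventually $|\tilde g_i|\le\varepsilon$. Under $P$, the variable $S$ has mean $(2\cosh\theta+o(1))t$ and variance at most $3t$.

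Let $f\in\mathcal P_t$ with $\|f\|_1\le1$, and consider the entire function
$$G(\zeta)=\mathbb E[fe^{\zeta S}].$$
All estimates below are uniform in $f$.

*Step 1: a bound up to a factor $C^t$.* Fix $R\ge2$. Uniformly in $i$ and in $|\zeta|\le R$,
$$M_i:=\mathbb Ee^{\zeta\tilde g_i}=1+\big(\tfrac12+o(1)\big)\zeta^2\,\mathbb E\tilde g_i^2.$$
Hence $\prod_iM_i=e^{t\zeta^2+o(t)}$. The functions $\phi_i=e^{\zeta\tilde g_i}/M_i-1$ have mean zero and tend to zero uniformly. Eventually $\|\phi_i\|_2^2\le2R^2\,\mathbb E\tilde g_i^2$, so $\phi$ has size at most $2R$. Lemma 13 gives
$$|G(\zeta)|\le(2C_0R)^t\,|e^{t\zeta^2}|\,e^{o(t)}\qquad(|\zeta|\le R).\tag{13}$$
Let $\lambda=\sinh\theta$. In the same way, the second assertion of Lemma 13 gives a constant $c=c(\theta)>0$ such that eventually
$$|G(\lambda+\mathrm iy)|\le\mathbb E[|f|e^{\lambda S}]\le e^{ct}\qquad\text{for all real }y.\tag{14}$$

*Step 2: removing the factor $C^t$.* For $w\ne0$, put $\zeta=(w-w^{-1})/2$ and define the analytic function
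$$\Psi(w)=G(\zeta)\,w^{-t}\exp\Big(-\frac t4(w^2-w^{-2})\Big).$$
On $|w|=1$, both $\zeta$ and $w^2-w^{-2}$ are purely imaginary, so $|\Psi|\le1$. On $|w|=R$ we have $|\zeta|\le R$, and
$$\zeta^2-\tfrac14(w^2-w^{-2})=\tfrac12(w^{-2}-1)$$
has negative real part. By (13), eventually $|\Psi|\le(3C_0)^t$ on this circle. Hadamard's three-circles theorem gives
$$\ln|\Psi(w)|\le t\ln(3C_0)\,\frac{\ln|w|}{\ln R}\qquad(1\le|w|\le R).$$
The constant $C_0$ does not depend on $R$, and $R$ is arbitrary. Therefore $|\Psi|\le e^{o(t)}$ uniformly on bounded subsets of $\{|w|\ge1\}$. For $w=e^{r+\mathrm i\varphi}$ with $r\ge0$ bounded, this says
$$\tfrac1t\ln|G(\zeta)|\le r+\tfrac12\sinh2r\cos2\varphi+o(1).\tag{15}$$

Every $\zeta$ with real part $\lambda$ arises from some $w$ with $r>0$. For this $w$ we have $\sinh r\cos\varphi=\lambda$, so $r\ge\theta$. The main term in (15) then equals
$$r-\tfrac12\sinh2r+2\lambda^2\coth r.$$
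This decreases in $r$, and at $r=\theta$ it equals $\theta+\sinh\theta\cosh\theta$.

Fix a small $\eta>0$. Use (15) for $y^2\le2c/\eta$, where $|w|\le2|\zeta|+1$ is bounded, and use (14) for all other $y$. We obtain
$$\sup_y|G(\lambda+\mathrm iy)|\,e^{-\eta ty^2/2}\le\exp\big(t(\theta+\sinh\theta\cosh\theta+o(1))\big).\tag{16}$$

*Step 3: the channel.* Let $b=(2\cosh\theta-\eta)t$, and let $N$ be a centred Gaussian variable of variance $2\eta t$. Define $\psi(x)=\Pr[S(x)+N\ge b]$. Then $0\le\psi\le1$, and $\mathbb E_P\psi\to1$ by Chebyshev's inequality. Laplace inversion gives
$$\psi=\frac1{2\pi\mathrm i}\int_{\lambda-\mathrm i\infty}^{\lambda+\mathrm i\infty}e^{\zeta(S-b)+\eta t\zeta^2}\,\frac{d\zeta}\zeta.$$
By (16) and (2),
$$|\mathbb E[f\psi]|\le\frac{e^{-\lambda b+\eta t\lambda^2}}{2\pi\lambda}\int_{\mathbb R}|G(\lambda+\mathrm iy)|\,e^{-\eta ty^2}\,dy\le\gamma,$$
where $\gamma$ does not depend on $f$ and
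$$\ln(1/\gamma)=t\big(\rho-\Phi(\rho)-\eta(\lambda+\lambda^2)-o(1)\big).$$
Since $\rho>\Phi(\rho)$, we have $\gamma\to0$ for small $\eta$. Apply Lemma 12 to the single function $\psi$, with $\beta=\delta=\gamma$ and $h=\ln(1/\gamma)$. This gives
$$\kappa\ge(1-o(1))\ln(1/\gamma)-\ln2.$$
Letting $\eta\to0$, we get $\liminf\kappa/t\ge\rho-\Phi(\rho)$. Theorem 9 now gives $\limsup\Delta^*/t\le\Phi(\rho)$. ∎

**Example 14.** Let $v=2^k$ with $k\ge k_0(s)$. Let each input give probability $(1+\varepsilon)/v$ to half of the symbols and $(1-\varepsilon)/v$ to the others. Suppose that $t\to\infty$, $\varepsilon\to0$ and $s\varepsilon^2/(2t)\to\rho$. Then $D/t\to\rho$, so the threshold lies at $s\sim2t/\varepsilon^2$. The limits of the loss divided by $t$, to three decimals, are as follows.

| $\rho$ | 0.5 | 1 | 2 | 10 | 100 |
|---|---|---|---|---|---|
| Range allowed by Theorem 2 | $[0,0.5]$ | $[0,1]$ | $[0,2]$ | $[0,10]$ | $[0,100]$ |
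| Every linear AONT | 0.5 | 1 | 2 | 10 | 100 |
| Best AONT | 0.5 | 1 | 1.467 | 2.332 | 3.494 |

If instead $t$ and $0<\varepsilon\le1/2$ are fixed and $s\to\infty$, then $\Delta^*=\lfloor t/2\rfloor\ln s$ up to a bounded error. So the least leakage stays bounded for $t=1$ and is unbounded for every $t\ge2$. For these identically distributed inputs, Theorem 2 does not force any leakage.

## V. Conclusion

For independent inputs of vanishing bias, large $t$ and sufficiently large alphabets of size $2^k$, the lower bound of [8] on $H(\mathcal X|\mathcal Y)$ gives the asymptotically optimal loss up to a redundancy of $t$ nats and no further. Beyond that point the optimal loss is $(1+o(1))\,t\,\Phi(D/t)$. When $D/t$ tends to a finite limit above $1$, only nonlinear AONTs reach it.

Three questions remain open. Our $k_0(s)$ is very large, and we do not know whether alphabets of size polynomial in $s$ suffice. Our transforms depend on the input distribution, and we do not know how much is lost if one transform must serve all distributions of a given bias. Finally, for fixed $t$ or fixed bias we have determined $\Delta^*$ only up to an additive $O(t)$.
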